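# The number of Newton steps for nonlinear ill-posed problems with data in $L^1$ and other Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the tangential cone condition with constant $\eta<1/3$, Newton-type regularization methods reach the noise level $\delta$ after $O(\log(1/\delta))$ linearizations. We study larger constants, for operators from a ball of a uniformly convex space into a Banach lattice. If the lattice has finite cotype, as $L^1$ does, we construct a regularization method which needs $O(\log^2(1/\delta))$ linearizations for every $\eta<1$. For $L^1$ data, infinite-dimensional solution spaces and $\eta\ge 9/10$, no deterministic method has a better worst-case order. If the solution space is an infinite-dimensional Hilbert space and $9/10\le\eta<1$, we find the optimal order for every nonzero Banach lattice. Only three orders occur: $\log(1/\delta)$, $\log^2(1/\delta)$ and $\delta^{-2}$.

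**Keywords:** Inexact Newton regularization in Banach spaces, tangential cone condition, $L^1$ data, Banach lattices, oracle complexity

**MSC 2010:** 65J20, 65J15, 46B42

## 1 Introduction

Let
$$F(x)=y \tag{1.1}$$
be a nonlinear ill-posed equation, where $F\colon D(F)\subset X\to Y$ acts between real Banach spaces and only data $y^\delta$ with $\|y-y^\delta\|\le\delta$ are available. The inexact Newton method REGINN [19] passes from $x_n$ to a point $x_{n+1}$ with
$$\|y^\delta-F(x_n)-F'(x_n)(x_{n+1}-x_n)\|\le\mu\|y^\delta-F(x_n)\|,\qquad 0<\mu<1. \tag{1.2}$$
It stops once the residual is at most $\tau\delta$. Its analysis rests on the *tangential cone condition* (TCC)
$$\|F(v)-F(w)-F'(w)(v-w)\|\le\eta\|F(v)-F(w)\|,\qquad 0\le\eta<1. \tag{1.3}$$

The attraction of such methods is that they need few linearizations. For $\eta<1/3$ and suitable parameters the residuals decay geometrically, so $O(\log(1/\delta))$ steps suffice; see Jin [8] and Kaltenbacher and Previatti de Souza [9]. The Levenberg–Marquardt method of Leitão, Margotti and Svaiter converges in Hilbert spaces for all $\eta<1$, but its logarithmic bound also needs $\eta<1/3$ [12, Proposition 3.2 and Remark 3.3]. Landweber-type methods [7, 10] allow larger constants, with step counts polynomial in $1/\delta$.

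Margotti and Rieder [14] proved that, for small $\eta$, their Kaczmarz version of REGINN regularizes (1.1) with an *arbitrary* data space $Y$. This covers $L^1$, the usual model for impulsive noise [4]. They obtain geometric residual decay under a further smallness condition [14, Remark 3.9], and they close by noting that the geometry of the spaces influences the behavior of the scheme. We ask how the geometry of $Y$ determines the number of linearizations needed by the *best possible* method when $\eta$ is not small.

We answer this for Banach lattices. Let $X$ be an infinite-dimensional Hilbert space, let $F'$ be bounded, and let (1.3) hold on a ball with $9/10\le\eta<1$. The optimal worst-case number of evaluations of $(F,F')$ by a deterministic method is then as follows (Theorem 5.2).

| The lattice $Y\neq\{0\}$ contains | Examples | Order |
|---|---|---|
| not the spaces $\ell_1^n$ | $L^p$, $1<p<\infty$ | $\log(1/\delta)$ |
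| the $\ell_1^n$, but not the $\ell_\infty^n$ | $L^1$, measures, $L\log L$, $L^1(L^2)$ | $\log^2(1/\delta)$ |
| the $\ell_\infty^n$ | $L^\infty$, $C[0,1]$ | $\delta^{-2}$ |

The first two lines hold for every infinite-dimensional uniformly convex $X$, and all upper bounds hold for every $\eta<1$. The middle line is the main result. It shows that $L^1$ data cost exactly one more logarithm than Hilbert data. It also shows that no lattice has an order strictly between two lines of the table.

Several ingredients are borrowed. Our inner iteration minimizes a convex potential over accumulated constraints, as level methods do [2]. The potential adapts the replacement of $\ell_1^n$ by $\ell^n_{1+1/\log n}$, due to Nemirovsky and Yudin [17], to a setting without a dimension. For this we use Calderón products [3], ideas from Maurey's factorization theory [15], and the convexity theory of lattices [5, 13]. The lower bounds use resisting oracles [17] with local smoothing, cf. [6]. The new task there is to hide a sequence of hard convex problems, one for each scale, in a single operator satisfying (1.3) for all pairs of points. Oracle bounds for Gauss–Newton methods under smoothness assumptions are studied in [20].

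We count evaluations of $F$ and $F'$ only. The cost of the convex subproblems is not estimated, and no numerical experiments are given.

Section 2 collects geometric facts and constructs the potential. Section 3 defines the method and bounds its number of steps. Section 4 proves the lower bound for the middle line. Section 5 gives the regularization property and the classification. The two remaining lower bounds are in Appendix A.

## 2 Some facts about the geometry of Banach lattices

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the operator, the data and the accuracy. We write $a\asymp b$ if also $b\lesssim a$. For a function $\Phi$ on a convex set, put
$$\Gamma_\Phi(u,v):=\tfrac12\Phi(u)+\tfrac12\Phi(v)-\Phi\big(\tfrac{u+v}2\big).$$

If $X$ is uniformly convex, then by Pisier's theorem [18] there are $s\ge2$, $c_X>0$ and an equivalent norm $|\cdot|_X\le\|\cdot\|$ with
$$\Gamma_{|\cdot|_X^s}(u,v)\ge c_X\|u-v\|^s\quad\text{for all }u,v\in X. \tag{2.1}$$
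For Hilbert spaces one can take $s=2$.

A Banach space $W$ *contains the $\ell_r^n$* if, for all $n$ and all $t>1$, there is a linear map $J\colon\ell_r^n\to W$ with $\|z\|\le\|Jz\|\le t\|z\|$. A space containing the $\ell_\infty^n$ also contains the $\ell_1^n$. A uniformly convex space contains neither. We need two results of Maurey and Pisier; see [16] and [11, Chapter 9].

* If $W$ does not contain the $\ell_1^n$, it has *stable type* $p$ for some $p\in(1,2)$. That is, for independent standard symmetric $p$-stable variables $\xi_i$ and all finite families in $W$,
$$\mathbb E\Big\|\sum\xi_ix_i\Big\|\le C_p\Big(\sum\|x_i\|^p\Big)^{1/p}. \tag{2.2}$$
* If $W$ does not contain the $\ell_\infty^n$, it has *cotype* $q$ for some $q\in[2,\infty)$. That is, with independent random signs,
$$\Big(\sum\|x_i\|^q\Big)^{1/q}\le C_q\,\mathbb E\Big\|\sum\pm x_i\Big\|. \tag{2.3}$$

Finitely many elements of a Banach lattice $Y$ generate an ideal which can be identified with the continuous functions on a compact space. Homogeneous expressions such as $f^{1-\vartheta}z^\vartheta$ are therefore defined in $Y$, and inequalities between them can be checked pointwise [13, Section 1.d].

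If the lattice $Y$ satisfies (2.3), define
$$\|y\|_\circ:=\sup\Big\{\Big(\sum\|a_i\|^q\Big)^{1/q}: a_i\ge0,\ \sum a_i\le|y|\Big\},$$
the supremum being over finite families. This is a lattice norm; the triangle inequality follows from the Riesz decomposition property. By (2.3) and the definition,
$$\|y\|\le\|y\|_\circ\le C_q\|y\|,\qquad \|f+g\|_\circ^q\ge\|f\|_\circ^q+\|g\|_\circ^q\quad\text{for }f,g\ge0. \tag{2.4}$$

Finally, we use the two-point inequality [1]
$$a^2+(r-1)d^2\le\Big(\frac{|a+d|^r+|a-d|^r}2\Big)^{2/r},\qquad a,d\in\mathbb R,\ 1\le r\le2. \tag{2.5}$$

The next lemma replaces the uniform convexity which $Y$ may lack. Its loss is only logarithmic in the norm of the operator.

**Lemma 2.1.** *Let $W$ be a Banach space not containing the $\ell_1^n$, let $Y$ be a Banach lattice not containing the $\ell_\infty^n$, and let $0<\beta\le1$. There is $c=c(W,Y,\beta)>0$ with the following property. For every $R\ge1$ and every $A\in\mathcal L(W,Y)$ with $\|A\|\le R$, there is a function*
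$$\Phi\colon\{x\in W:\|x\|\le1,\ \|Ax\|\le1\}\to[0,1]$$
*such that $\Gamma_\Phi\ge0$ and*
$$\Gamma_\Phi(x_1,x_2)\ge\frac{c}{1+\log R}\quad\text{whenever }\|A(x_1-x_2)\|\ge\beta.$$

*Proof.* (1) *The potential.* Let $\lambda_i$ be finitely many convex weights and let $\|x_i\|\le1$. By stability,
$$\mathbb E|\xi_1|\,\Big(\sum\lambda_i|Ax_i|^p\Big)^{1/p}=\mathbb E\Big|A\sum\xi_i\lambda_i^{1/p}x_i\Big|.$$
By (2.2) and (2.4) there is thus $C_1=C_1(W,Y)\ge1$ such that all elements of
$$Z:=\Big\{\frac1{C_1R}\Big(\sum\lambda_i|Ax_i|^p\Big)^{1/p}:\lambda_i\ge0,\ \sum\lambda_i=1,\ \|x_i\|\le1\Big\}$$
satisfy $\|z\|_\circ\le1$. Set
$$\vartheta:=\frac{\beta}{4(1+\log(C_1R))}.$$
Call $(f,z)$ *admissible for $x$* if $f\ge0$, $z\in Z$ and $|Ax|\le f^{1-\vartheta}z^\vartheta$. Let $\Phi_0(x)$ be the infimum of $\|f\|_\circ$ over the admissible pairs.

For $\|x\|\le1$ and $\|Ax\|\le1$, the pair $f=(C_1R)^{\vartheta/(1-\vartheta)}|Ax|$, $z=|Ax|/(C_1R)$ is admissible. Hence $\Phi_0(x)\le e^{1/3}C_q<2C_q$.

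(2) *An admissible pair for the midpoint.* Let $(f_i,z_i)$ be admissible for $x_i$, with $\|f_i\|_\circ\le2C_q$, $i=1,2$. Put
$$f:=\frac{f_1+f_2}2,\quad z:=\Big(\frac{z_1^p+z_2^p}2\Big)^{1/p}\in Z,\quad a:=\frac{|A(x_1+x_2)|}2,\quad d:=\frac{|A(x_1-x_2)|}2 .$$
Define $r\in(1,2)$ by $1/r=1-\vartheta+\vartheta/p$, and let $\kappa:=(r-1)/2$. Then $\kappa\ge\vartheta(1-1/p)/2$. The inequalities of Hölder and Young give
$$d\le\Big(\frac{|Ax_1|^r+|Ax_2|^r}2\Big)^{1/r}\le f^{1-\vartheta}z^\vartheta\le f+\vartheta z=:G.$$
By (2.5), $a^2+2\kappa d^2\le(f^{1-\vartheta}z^\vartheta)^2$ pointwise. Where $G>0$ it follows that
$$a\le f^{1-\vartheta}z^\vartheta\,(1-\kappa d^2/G^2)\le\big(f(1-\kappa d^2/G^2)\big)^{1-\vartheta}z^\vartheta .$$
Let $g:=fd^2/G^2$, with $g=0$ where $G=0$. Since $0\le g\le f\le G$, this function is continuous and so defines an element of $Y$. We have shown that $(f-\kappa g,z)$ is admissible for $(x_1+x_2)/2$. By (2.4),
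$$\Phi_0\Big(\frac{x_1+x_2}2\Big)\le(1-\kappa)\|f\|_\circ+\kappa\|f-g\|_\circ\le\|f\|_\circ-\frac{\kappa\|g\|_\circ^q}{q(2C_q)^{q-1}}. \tag{2.6}$$

(3) *The size of $g$.* For every $t>0$,
$$d=\frac{df}G+\vartheta z\frac dG\le\sqrt{fg}+\vartheta z\le tf+\frac g{4t}+\vartheta z.$$
Suppose $\|A(x_1-x_2)\|\ge\beta$. Then $\beta/2\le2C_qt+\|g\|_\circ/(4t)+\beta/4$. The choice $t=\beta/(16C_q)$ yields $\|g\|_\circ\ge\beta^2/(32C_q)$.

Now use $\|f\|_\circ\le(\|f_1\|_\circ+\|f_2\|_\circ)/2$ in (2.6) and take infima over the admissible pairs. Both assertions follow for $\Phi:=\Phi_0/(2C_q)$. □

## 3 The REGINN-C method

Let $B_t$ be the closed ball of radius $t$ about $0$ in $X$.

**Assumption 3.1.**
(a) Equation (1.1) has a solution $x^+\in B_1$.
(b) $F$ is continuously Fréchet differentiable near $B_2$, and $\|F'(x)\|\le1$ on $B_2$.
(c) The TCC (1.3) holds for all $v,w\in B_2$.

The usual local hypotheses take this form after translation and scaling, provided the initial guess is close enough to $x^+$. From (c),
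$$(1-\eta)\|F(v)-F(w)\|\le\|F'(w)(v-w)\|\le(1+\eta)\|F(v)-F(w)\|. \tag{3.1}$$

In this section $X$ is uniformly convex. Let $\delta\ge0$ and fix
$$\tau>\frac{1+\eta}{1-\eta},\qquad \mu:=\eta+\frac{1+\eta}\tau<1,\qquad \beta:=\frac{(1-\mu)(1-\eta)}{24},$$
together with a target accuracy $\varepsilon\in(0,1/2]$ such that $\varepsilon\ge\tau\delta$. For $w\in B_1$ put $\operatorname{res}(w):=\|y^\delta-F(w)\|$ and
$$C(w):=\big\{v\in B_1:\|y^\delta-F(w)-F'(w)(v-w)\|\le\mu\max\{\operatorname{res}(w),\varepsilon\}\big\}.$$
This convex set is the REGINN condition (1.2), read as a constraint or *cut*. By the TCC,
$$\|y^\delta-F(w)-F'(w)(x^+-w)\|\le\eta\operatorname{res}(w)+(1+\eta)\delta .$$
Hence
$$x^+\in C(w)\quad\text{for all }w\in B_1. \tag{3.2}$$

The inner iteration receives a number $\rho\ge\varepsilon$ and a point $w\in B_1$ with $\operatorname{res}(w)\le2\rho$. It looks for a point with residual at most $\rho$. For $v\in C(w)$ we have
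$$\|F'(w)(v-w)\|\le4\rho. \tag{3.3}$$
So, with $A:=F'(w)/(2\rho)$, the vector $x=(v-w)/2$ satisfies $\|x\|\le1$ and $\|Ax\|\le1$. We define the Tikhonov-type functional
$$\Psi(v):=\Phi\Big(\frac{v-w}2\Big)+|v|_X^s\in[0,2],\qquad v\in C(w),$$
and a number $\gamma>0$ according to three cases.

* **Case (a):** $Y$ is a lattice not containing the $\ell_1^n$. Let $\Phi_Y$ be the function of Lemma 2.1 for the identity on $W=Y$, with $R=1$. Take $\Phi:=\Phi_Y\circ A$ and $\gamma:=\min\{c,c_X\beta^s\}$.
* **Case (b):** $Y$ is a lattice not containing the $\ell_\infty^n$. Take $\Phi$ from Lemma 2.1 for $W=X$, the operator $A$ and $R=\max\{1,1/\rho\}$. Put $\gamma:=\min\{c/(1+\log R),c_X\beta^s\}$.
* **Case (c):** $Y$ is any Banach space. Take $\Phi:=0$ and $\gamma:=c_X(1-\mu)^s\rho^s$.

The method, REGINN with cuts (REGINN-C), is Algorithm 1. Stage 1 reduces the residual to $\varepsilon$. Stage 2 selects a solution by means of a given convex penalty $\mathcal R\colon B_1\to[0,1]$.

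**Algorithm 1.** REGINN-C

```
procedure INNER(w, ρ, K)          // K ⊂ B_1 convex, res(w) ≤ 2ρ
  form Ψ and γ from w and ρ;  K_0 := K ∩ C(w);  k := 0;
  while K_k ≠ ∅ do
    choose z_k ∈ K_k with Ψ(z_k) ≤ inf{Ψ(v) : v ∈ K_k} + γ/2;
    evaluate F(z_k) and F'(z_k);
    if res(z_k) ≤ ρ then return z_k;
    K_{k+1} := K_k ∩ C(z_k);  k := k + 1;
  end while
  return "failure";

ℓ := ⌈log_2(1/ε)⌉;  w := 0;  evaluate F(0) and F'(0);
for j = 0 : ℓ do                  // Stage 1
  w := INNER(w, 2^(ℓ−j) ε, B_1);
end for
x := w;  t_− := 0;  t_+ := 1;
for j = 1 : ℓ do                  // Stage 2
  t := (t_− + t_+)/2;
  z := INNER(w, ε, {v ∈ B_1 : ℛ(v) ≤ t});
  if z = "failure" then t_− := t else (x := z; t_+ := t);
end for
return x;
```

**Lemma 3.2.** *Let Assumption 3.1 hold. In each of the three cases, INNER stops after at most $1+2/\gamma$ evaluations. It does not fail if $x^+\in K$.*

*Proof.* The second claim follows from (3.2).

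We first compare derivatives. Let $z\in C(w)$ and $\|e\|=1$. Since $w+e\in B_2$, the estimates (3.1) and (3.3) give
$$\begin{aligned}\|F'(z)e\|&\le\|F'(z)(w+e-z)\|+\|F'(z)(w-z)\|\\&\le(1+\eta)\big(\|F(w+e)-F(w)\|+2\|F(z)-F(w)\|\big)\\&\le\frac2{1-\eta}\big(\|F'(w)e\|+8\rho\big).\end{aligned}$$
By homogeneity,
$$\|F'(z)h\|\le\frac{24\rho}{1-\eta}\max\{\|A(h/2)\|,\|h\|\}\quad\text{for all }h\in X. \tag{3.4}$$

Suppose that $z_{k+1}$ is generated, and let $h:=z_{k+1}-z_k$. Then $\operatorname{res}(z_k)>\rho\ge\varepsilon$ and $z_{k+1}\in C(z_k)$. Therefore
$$\|F'(z_k)h\|\ge(1-\mu)\operatorname{res}(z_k)>(1-\mu)\rho .$$
It follows that $\|h\|\ge(1-\mu)\rho$ and, by (3.4), that $\max\{\|A(h/2)\|,\|h\|\}\ge\beta$. In each case, Lemma 2.1 and (2.1) now give $\Gamma_\Psi(z_k,z_{k+1})\ge\gamma$.

Let $I_k:=\inf_{K_k}\Psi$. The midpoint of $z_k$ and $z_{k+1}$ lies in $K_k$, so
$$I_k\le\tfrac12(I_k+I_{k+1})+\tfrac\gamma2-\gamma.$$
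Thus $I_{k+1}\ge I_k+\gamma$. As $0\le\Psi\le2$, the first claim follows. □

**Theorem 3.3.** *Let $X$ be uniformly convex and let Assumption 3.1 hold with $0\le\eta<1$. Choose $\tau$ and $\varepsilon$ as above. Then Stage 1 finds a point with residual at most $\varepsilon$, using at most*
$$C\log(1/\varepsilon)\ \text{ in case (a)},\qquad C\log^2(1/\varepsilon)\ \text{ in case (b)},\qquad C\varepsilon^{-s}\ \text{ in case (c)}$$
*evaluations of $(F,F')$, where $C=C(X,Y,\eta,\tau)$. In cases (a) and (b) these bounds also hold for the whole algorithm. In all cases the output $x$ satisfies*
$$\operatorname{res}(x)\le\varepsilon\quad\text{and}\quad\mathcal R(x)\le\mathcal R(x^+)+\varepsilon \tag{3.5}$$
*for every solution $x^+\in B_1$.*

*Proof.* We have $\operatorname{res}(0)\le1+\delta\le2\le2\cdot2^\ell\varepsilon$. So the first call of INNER is legitimate. By Lemma 3.2 and induction, every call in Stage 1 is legitimate and succeeds.

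Each call costs $O(1)$ evaluations in case (a) and $O(\log(1/\varepsilon))$ in case (b), and there are $2\ell+1$ calls altogether. In case (c), Stage 1 costs $\lesssim\sum_{j=0}^\ell\big(1+(2^j\varepsilon)^{-s}\big)\lesssim\varepsilon^{-s}$ evaluations.

By Lemma 3.2, Stage 2 preserves the relations $t_-\le\mathcal R(x^+)$, $\mathcal R(x)\le t_+$ and $\operatorname{res}(x)\le\varepsilon$. It ends with $t_+-t_-=2^{-\ell}\le\varepsilon$, which gives (3.5). □

**Remark 3.4.** The bounds pass to closed subspaces of the lattices concerned, for example to $W^{1,1}$ data.

They also apply to the systems $F_j(x)=y_j$, $j=0,\dots,d-1$, of [14], with noise levels $\delta_j>0$. Suppose that each $F_j$ satisfies Assumption 3.1 with a common solution, and that each $Y_j$ is a lattice of finite cotype. Put $\delta:=\min_j\delta_j$ and give the product space the norm $\max_j(\delta/\delta_j)\|y_j\|$. This lattice has finite cotype and is isometric to the unweighted product. Hence $O(\log^2(1/\delta))$ sweeps through the system produce a point at which every equation meets its own discrepancy principle. The constant depends on $d$.

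## 4 A lower bound in the noise-free setting

A *method* is any deterministic rule which knows $X$, $Y$, $\eta$, $\varepsilon$ and $y$, and which chooses points $x_1,x_2,\ldots\in B_2$. After choosing $x_k$ it is told $F(x_k)$ and the entire operator $F'(x_k)$. All other computations are free.

Let $N(\varepsilon)$ be the least $n$ for which some method achieves
$$\min_{k\le n}\|F(x_k)-y\|\le\varepsilon$$
on all problems satisfying Assumption 3.1. Exact data are admissible at every noise level. So lower bounds for $N(\tau\delta)$ apply to all such methods stopped by the discrepancy principle.

We first reduce the task to finite dimensions.

**Lemma 4.1.** *Let $\dim X=\infty$, $9/10\le\eta<1$ and $r\in\{1,\infty\}$. Let $J\colon\ell_r^D\to Y$ be linear with $\|z\|\le\|Jz\|\le1.01\|z\|$. Let $V$ be a finite-dimensional Euclidean affine space, $x^0\in V$, $z^0\in\ell_r^D$, and $\varrho,\Lambda>0$. Consider a family of $\Lambda$-Lipschitz $C^1$ maps $G\colon V\to\ell_r^D$. Assume that each satisfies the TCC on $V$ with constant $0.88$ and takes the value $z^0$ within distance $\varrho$ of $x^0$.*

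*Suppose that, for every deterministic rule evaluating $(G,G')$ within distance $4\varrho$ of $x^0$, some member of the family has $\|G(x)-z^0\|\ge\sigma$ at each of the first $n$ points. Then $N(\varepsilon)>n$ for $\varepsilon<\sigma/(3\varrho\Lambda)$.*

*Proof.* Let $V_0$ be the direction space of $V$. Dvoretzky's theorem [11, Section 9.1], applied to $X^*$, gives $T\colon V_0\to X^*$ with $\frac23\|v\|_2\le\|Tv\|\le\|v\|_2$. The map $P:=T^*|_X$ has norm at most one, and $P(B_1)$ contains the closed ball of radius $1/2$. Put
$$F(\xi):=\frac{JG(x^0+2\varrho P\xi)}{3\varrho\Lambda},\qquad y:=\frac{Jz^0}{3\varrho\Lambda}.$$
These problems satisfy Assumption 3.1, because $1.01\cdot0.88<0.9$. A method for them induces a rule for the family, and the claim follows. □

**Theorem 4.2.** *Let $X$ be any infinite-dimensional Banach space, let $Y$ be any Banach space containing the $\ell_1^n$, and let $9/10\le\eta<1$. Then $N(\varepsilon)\gtrsim\log^2(1/\varepsilon)$ as $\varepsilon\to0$.*

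*Proof.* We build $n$ blocks at geometrically decreasing scales. Each block takes $n$ evaluations to uncover, and it stays hidden until its predecessor has been uncovered.

(1) *The family.* Fix $n\ge4$ and put
$$b:=\frac1{100},\qquad\lambda:=\frac1{200},\qquad\omega:=\frac1{400n}.$$
Let $\theta$ be the convex $C^1$ function with $\theta(t)=0$ for $t\le b$, $\theta(t)=(t-b)^2/(4b)$ on $[b,3b]$, and $\theta(t)=t-2b$ for $t\ge3b$. Then $0\le\theta'\le1$.

Let $\Omega:=\{1,\dots,200\}^{2n}$, regarded as a set of words. For $x\in\mathbb R^\Omega$ and $S\subset\Omega$, write $x(S):=\sum_{a\in S}x_a$. Let $e_a$ be the unit vectors and set
$$V:=\{x=(x^1,\dots,x^n): x^j\in\mathbb R^\Omega,\ x^j(\Omega)=1\text{ for all }j\}.$$

A member of the family is specified by the following choices for each block $j$:

* sets $S_{j,1},\dots,S_{j,n}$, each consisting of all words with one prescribed letter at one prescribed position, the $n$ positions being distinct;
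* a word $u_j\in\bigcap_kS_{j,k}$. This intersection has $200^n$ elements.

Define concave functions on $V$ by $\varphi_0:=1-b$ and
$$\varphi_j(x):=\min\Big\{1-b,\ \ 3\varphi_{j-1}(x)-1+\min_{S\subset\Omega}x^j(S),\ \ x^j(S_{j,k})+k\omega\ \ (k=1,\dots,n)\Big\}. \tag{4.1}$$
All entries of these minima are Lipschitz with constants depending only on $n$. Choose $\varsigma=\varsigma(n)>0$ so that each entry varies by less than $\omega/8$ on every ball of radius $2\varsigma$. Let $m_j$ be the convolution of $\varphi_j$ with a fixed smooth probability density supported in the ball of radius $\varsigma$. Then $m_j$ is smooth and concave.

Define $\alpha$ by $\alpha\theta(1)+\frac14\theta(1-b)=1$, so that $0.77<\alpha<0.773$. Put
$$G_j(x):=\Big(x^j-\big[\alpha\theta(x^j_{u_j})+\tfrac14\theta(m_j(x))\big]e_{u_j},\ \ \tfrac14m_j(x)\Big),\qquad G:=(\lambda^jG_j)_{j=1}^n .$$
The values of $G_j$ and $G$ carry the $\ell_1$ norm.

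Consider $x^+:=(e_{u_1},\dots,e_{u_n})$. At this point all other entries in (4.1) exceed the first by at least $b$. Hence $m_j(x^+)=1-b$ and $G_j(x^+)=(0,(1-b)/4)$. In particular, $z^0:=G(x^+)$ is the same for all members of the family.

(2) *The cone condition.* Fix $v,w\in V$ and let $h:=v-w$. For a $C^1$ map $f$ write
$$\Delta f:=f(v)-f(w),\qquad E[f]:=\Delta f-f'(w)h.$$
Set $N_j:=\|h^j\|_1/2$ and $M_j:=\sum_{i\le j}3^{j-i}N_i\ge N_j$. Then
$$\sum_j\lambda^jM_j\le\frac1{1-3\lambda}\sum_j\lambda^jN_j. \tag{4.2}$$
Since $h^j(\Omega)=0$, we have $|h^j(S)|\le N_j$ for every $S$. Induction in (4.1) gives $|\varphi_j(x+th)-\varphi_j(x)|\le|t|M_j$. Therefore
$$|m_j'(x)h|\le M_j\quad\text{for all }x\in V.$$
The same bound holds for $\theta\circ m_j$ and for $\psi_j:=m_j-\theta\circ m_j$.

Let $D_j:=|\Delta\psi_j|\le M_j$. Both $\theta$ and $t\mapsto t-\theta(t)$ are nondecreasing, so $|\Delta m_j|=|\Delta(\theta\circ m_j)|+D_j$. Consequently
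$$\|\Delta G_j\|\ge2N_j-\alpha N_j-\tfrac14|\Delta(\theta\circ m_j)|+\tfrac14|\Delta m_j|=(2-\alpha)N_j+\tfrac14D_j. \tag{4.3}$$

Let $E_j$ be the remainder $E[\cdot]$ of the function $x\mapsto\theta(x^j_{u_j})$. Convexity and $0\le\theta'\le1$ give $0\le E_j\le N_j$. Concavity gives $E[m_j]\le0$. Thus
$$\|E[G_j]\|=\big|\alpha E_j+\tfrac14E[\theta\circ m_j]\big|-\tfrac14E[m_j].$$
If the expression inside the absolute value is nonnegative, this equals
$$\alpha E_j-\tfrac14E[\psi_j]\le\alpha N_j+\tfrac14(D_j+M_j).$$
If it is negative, then $\|E[G_j]\|\le\frac14|E[\theta\circ m_j]|+\frac14|E[m_j]|\le M_j$. Since $\alpha+\frac14>1$, in both cases
$$\|E[G_j]\|\le(\alpha+\tfrac14)M_j+\tfrac14D_j.$$
With (4.3) and $D_j\le M_j$ we obtain
$$\|E[G_j]\|-0.88\|\Delta G_j\|\le(\alpha+0.28)M_j-0.88(2-\alpha)N_j\le1.053M_j-1.079N_j.$$
Multiply by $\lambda^j$ and sum. Because $1.053/(1-3\lambda)<1.07$, inequality (4.2) shows that $\|E[G]\|\le0.88\|\Delta G\|$.

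Also $\|\Delta G_j\|\le4M_j$, so $\|\Delta G\|\le\|h\|_1\le\Lambda\|h\|_2$ with $\Lambda:=\sqrt n\,200^n$. Take $x^0:=(e_a,\dots,e_a)$ for a fixed word $a$, and $\varrho:=\sqrt{2n}$. Then $\|x^+-x^0\|_2\le\varrho$. Every point within distance $4\varrho$ of $x^0$ satisfies $\|x\|_2\le7\sqrt n$.

(3) *Choice of the member.* Let a deterministic rule be given. Label its first $n^2$ points by the pairs $(j,k)$ in lexicographic order.

When the point $x$ with label $(j,k)$ is presented, consider all sets which prescribe one letter at a position not yet used in block $j$. Choose $S_{j,k}$ among them so that $x^j(S_{j,k})$ is minimal. The 200 sets belonging to one position partition $\Omega$, so $x^j(S_{j,k})\le1/200$.

After the point $(j,n)$, choose $u_j\in\bigcap_kS_{j,k}$ such that $x^j_{u_j}<b$ for all points presented so far. Each point has at most $49n/b^2$ coordinates of size at least $b$. Since $49\cdot10^4n^3<200^n$, such a word exists.

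We check that the answer at the point $x$ with label $(j,k)$ does not depend on later choices.

* The blocks $i<j$ have been fixed completely.
* In block $j$, minimality gives $x^j(S_{j,l})+l\omega\ge x^j(S_{j,k})+k\omega+\omega$ for all $l>k$. So the sets $S_{j,l}$ with $l>k$ do not affect $\varphi_j$ within distance $2\varsigma$ of $x$. Moreover, $\varphi_j(x)\le1/200+n\omega=3b/4$.
* Let $i>j$ and suppose $\varphi_{i-1}(x)\le3b/4$. Then the second entry in (4.1) is at most $\min_Sx^i(S)-0.9$. It is negative, and it is smaller than every other entry by at least $0.9$. Hence $\varphi_i$ equals this entry within distance $2\varsigma$ of $x$, and $\varphi_i(x)<0$. By induction, no set of a later block affects any $\varphi_i$ on that ball.

For all $i\ge j$ we therefore have $m_i<b$ and $x^i_{u_i}<b$ near $x$. Both $\theta$-terms in $G_i$ vanish there, so $G_i=(x^i,m_i/4)$. Thus $G(x)$ and $G'(x)$ are determined by the choices already made, and all answers agree with the final map $G$.

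Taking $i=n$ gives $\|G(x)-z^0\|\ge\lambda^n\|x^n\|_1\ge\lambda^n$ at each of the $n^2$ points. By Lemma 4.1,
$$N(\varepsilon)>n^2\quad\text{for }\varepsilon<\frac{200^{-2n}}{3\sqrt2\,n}.$$
This allows $n\asymp\log(1/\varepsilon)$. □

**Remark 4.3.** Theorem 3.3 needs some hypothesis on $X$. Let $X=Y=\ell_1$ and $\eta\ge9/10$, and use only the block $G_1$, which is 2-Lipschitz from $\ell_1$ to $\ell_1$. Identify $\Omega$ with a subset of $\mathbb N$, compose $G_1$ with $\xi\mapsto e_a+\xi|_\Omega-\xi(\Omega)e_a$, and divide by 4. Assumption 3.1 then holds for every $n$. The points passed to $G_1$ have $\ell_1$ norm at most 5, so step (3) applies and keeps the residual at least $1/4$ for $n$ evaluations. Hence $N(\varepsilon)=\infty$ for all $\varepsilon<1/4$.

## 5 Regularization property and optimality

We first show that REGINN-C is a regularization method. Uniqueness of the solution is not required.

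**Theorem 5.1 (Regularization property).** *Under the hypotheses of Theorem 3.3, let $x^\delta$ be the output of Algorithm 1 for $\varepsilon=\tau\delta>0$ and $\mathcal R=\|\cdot\|$. As $\delta\to0$, the points $x^\delta$ converge strongly to the unique solution $x^\dagger$ of minimal norm in $B_1$.*

*Proof.* By (3.1), the solutions in $B_1$ form the closed convex set $B_1\cap(x^++\ker F'(x^+))$. Since $X$ is uniformly convex, this set has a unique element $x^\dagger$ of minimal norm. From (3.1) and (3.5),
$$\|F'(x^\dagger)(x^\delta-x^\dagger)\|\le(1+\eta)(\tau+1)\delta,\qquad\|x^\delta\|\le\|x^\dagger\|+\tau\delta.$$
Every weak cluster point of $x^\delta$ as $\delta\to0$ is therefore a solution of norm at most $\|x^\dagger\|$, and so equals $x^\dagger$. It follows that $x^\delta\rightharpoonup x^\dagger$ and $\|x^\delta\|\to\|x^\dagger\|$. Uniform convexity gives strong convergence. □

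The upper and lower bounds combine to give the classification.

**Theorem 5.2 (Classification).** *Let $X$ be an infinite-dimensional uniformly convex space, with $s$ as in (2.1). Let $Y\ne\{0\}$ be a Banach lattice and let $9/10\le\eta<1$. As $\varepsilon\to0$:*

(i) *If $Y$ does not contain the $\ell_1^n$, then $N(\varepsilon)\asymp\log(1/\varepsilon)$.*

(ii) *If $Y$ contains the $\ell_1^n$ but not the $\ell_\infty^n$, then $N(\varepsilon)\asymp\log^2(1/\varepsilon)$.*

(iii) *If $Y$ contains the $\ell_\infty^n$, then $\varepsilon^{-2}\lesssim N(\varepsilon)\lesssim\varepsilon^{-s}$. In particular, $N(\varepsilon)\asymp\varepsilon^{-2}$ if $X$ is a Hilbert space.*

*Proof.* The upper bounds are Theorem 3.3 with $\delta=0$. The lower bound in (ii) is Theorem 4.2. Those in (i) and (iii) are Proposition A.1. □

Some lower restriction on $\eta$ is necessary in (ii) and (iii), because logarithmically many steps suffice in every data space when $\eta<1/3$. We have not optimized the constant $9/10$, and we do not determine the orders in (ii) and (iii) for $1/3\le\eta<9/10$. Randomized methods are not covered by the lower bounds. The lattice structure of $Y$ enters only through the upper bounds in (i) and (ii).

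## A The remaining lower bounds

**Proposition A.1.** *Let $X$ be an infinite-dimensional Banach space, let $Y\ne\{0\}$ be a Banach space, and let $9/10\le\eta<1$. Then $N(\varepsilon)\gtrsim\log(1/\varepsilon)$ as $\varepsilon\to0$. If $Y$ contains the $\ell_\infty^n$, then $N(\varepsilon)\gtrsim\varepsilon^{-2}$.*

*Proof.* (1) *The logarithmic bound.* Let $\nu:=1/20$. Take a $C^1$ function $\chi$ supported in $(-1,1)$, with $\chi=1$ on $[-\frac12,\frac12]$ and $|\chi'|\le3$. For signs $\sigma_1,\dots,\sigma_n$ put
$$t_k:=2\sum_{j\le k}\sigma_j\nu^j,\qquad I_k:=[t_k-\nu^k,t_k+\nu^k],\qquad G(t):=t-2\sum_{k=1}^n\sigma_k\nu^k\chi\Big(\frac{t-t_{k-1}}{\nu^{k-1}}\Big).$$
The intervals $I_k$ are nested. The $k$th cutoff is supported in $I_{k-1}$ and equals one on $I_k$. Hence $G(t_n)=0$ and $0.7\le G'\le1.3$. The TCC follows with constant $6/7<0.88$.

When the $k$th point $t$ is presented, choose $\sigma_k$ with $\sigma_k(t-t_{k-1})\le0$. Then $t$ has distance at least $\nu^k$ from $I_k$. So the answer is independent of the later signs, and $|G(t)|\ge0.7\nu^n$. Lemma 4.1 with $V=\mathbb R$, $D=1$, $x^0=z^0=0$, $\varrho=1$ and $\Lambda=1.3$ gives the first claim.

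(2) *The family for $\ell_\infty^n$.* Keep $b$, $\omega$, $\theta$, $\Delta$ and $E[\cdot]$ from Section 4. For distinct indices $U=\{i_1,\dots,i_n\}\subset\{1,\dots,D\}$, let $m$ be a mollification of the concave function
$$\min\{1-b,\ x_{i_k}+k\omega\ (k=1,\dots,n)\},\qquad x\in\mathbb R^D,$$
with the radius chosen as in Section 4. Define $\alpha'$ by $\alpha'\theta(1)+\frac25\theta(1-b)=1$, so that $0<\alpha'<0.63$. With $\psi:=m-\theta\circ m$, define $G\colon\mathbb R^D\to\ell_\infty^D$ by
$$G(x)_a:=\begin{cases}x_a+\frac25\psi(x),&a\in U,\\[2pt] x_a+\frac25m(x)+\alpha'\theta(x_{i_n}),&a\notin U.\end{cases}$$
This map is 3-Lipschitz. It sends the indicator vector of $U$ to the constant vector $z^0$ with entries $1.008$. We take $x^0=0$ and $\varrho=\sqrt n$.

(3) *The cone condition.* Let $h=v-w$ and $S:=\|\Delta G\|_\infty$. Put
$$P:=\max\{0,\max_kh_{i_k}\},\qquad Q:=\max\{0,\max_k(-h_{i_k})\}.$$
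At every point, $m'h$ and $\psi'h$ lie in $[-Q,P]$. Hence so do $\Delta m$ and $\Delta\psi$. The coordinates in $U$ show that
$$P+\tfrac25\Delta\psi\le S,\qquad Q-\tfrac25\Delta\psi\le S.$$
If $P=0$ or $Q=0$, the corresponding left side is nonpositive, so these inequalities hold in that case too. They imply, in turn, $P+Q\le2S$, $|\Delta\psi|\le\frac57S$ and $\max\{P,Q\}\le\frac97S$.

For $a\in U$ we get $|E[G]_a|\le\frac25(P+Q)\le0.8S$. For $a\notin U$, the remainder is the sum of $\frac25E[m]\in[-0.8S,0]$ and a term in $[0,\alpha'|h_{i_n}|]\subset[0,0.81S]$. So the TCC holds with constant $0.81$.

(4) *Choice of the indices.* A point of Euclidean norm at most $4\varrho$ has at most $(12\varrho/\omega)^2$ coordinates of modulus greater than $\omega/3$. Take $D>n+n(12\varrho/\omega)^2$. When the $k$th point is presented, choose a new index $i_k$ at which each of the first $k$ points has modulus at most $\omega/3$.

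At the $k$th point, the entries of the minimum with index $l>k$ then exceed the $k$th entry by at least $\omega/3$. Near that point we also have $m<b$ and $x_{i_n}<b$. There $G(x)_a=x_a+\frac25m(x)$ for all $a$, and this depends only on $i_1,\dots,i_k$. Furthermore, $G(x)_{i_n}\le\omega/3+\frac25b<0.008$ at the point itself, so $\|G(x)-z^0\|_\infty\ge1$.

Lemma 4.1 yields $N(\varepsilon)>n$ for $\varepsilon<1/(9\sqrt n)$, which is the second claim. □
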